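\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\tor}[1]{\left|#1\right|_{\mathbb{T}}}
\newcommand{\add}{\mathrel{{+}{=}}}

\title{H\"older Continuous Noise Can Collapse the Optimal\\ Degenerate Diffusion Sampler onto One Training Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With Gaussian noise, the optimal deterministic generator of a Degenerate Diffusion Model recovers a finite training set as the step size vanishes. The model and its objective make sense for any noise density, and we ask how far this guarantee extends. For every generic set of at least three points in dimension at least two, we construct a noise density for which it fails. The density is positive, has Gaussian tails, and is H\"older continuous with every exponent below one. Yet on the uniform schedule, for all sufficiently large step counts, the exact minimiser of the objective sends a fraction $1-\varepsilon$ of its samples to a vanishing neighbourhood of one prescribed training point. On a slightly perturbed schedule, the same can happen with modulus of continuity $r\log^8(1/r)$. In contrast, for densities comparable to the Gaussian, the modulus $r\log(1/r)$ guarantees convergence on all schedules with vanishing step size. The regularity that the guarantee needs is therefore determined up to the power of the logarithm.
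\end{abstract}

\section{Introduction}
Deterministic generators turn a noise sample into a data sample through a sequence of small steps. \citet{dolga} derive a variational objective for such a generator, which they call the Degenerate Diffusion Model. Its minimiser is the Euler sampler of flow matching \citep{lipman,liu}. They prove that this sampler reproduces each of $N$ training points with probability tending to $1/N$, on any sequence of schedules whose largest step vanishes.

Their argument works in discrete time. It compares the sampler, which averages over the posterior, with a reference chain that draws from the posterior and has exactly the right marginals. Neither the objective, its minimiser, nor the exactness of the reference chain depends on the noise being Gaussian. This suggests that consistency might follow from the variational structure alone, for any continuous noise density with reasonable tails.

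We show that it does not. For a generic finite dataset with $N\ge3$ and $d\ge2$, there is a positive noise density, Gaussian up to a constant factor outside a compact set and H\"older continuous with every exponent below one, for which almost all samples approach the same training point (Theorem~\ref{thm:collapse}). There is no learning error and the schedule is uniform. The failure occurs for \emph{every} large number of steps, so refining the grid does not remove it.

The example is close to optimal. Among densities comparable to the Gaussian, convergence holds under a log-Lipschitz condition, and continuity alone suffices if $N=2$ or $d=1$ (Theorem~\ref{thm:positive}). A variant of the example, on an almost uniform schedule, misses the log-Lipschitz condition only by a power of the logarithm.

\section{Background}
\subsection{Degenerate Diffusion with General Noise}
Let $x^1,\dots,x^N\in\R^d$ be distinct training points, with largest pairwise distance $R$ and smallest pairwise distance $b$. Let $\varphi$ be the standard Gaussian density. We call a probability density $f$ \emph{admissible} if it is continuous and $f/\varphi$ is bounded above and below by positive constants.

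Given a schedule $0=\lambda_0<\dots<\lambda_T=1$, the forward process is $x_t=(1-\lambda_t)x_0+\lambda_t\epsilon$. Here $x_0$ is a uniformly chosen training point and $\epsilon\sim f$ is independent of it. With $r_t=\lambda_{t-1}/\lambda_t$ we have $x_{t-1}=r_tx_t+(1-r_t)x_0$. The spread objective of \citet{dolga} is a positively weighted sum of the mean squared errors in predicting $x_{t-1}$ from $x_t$. For every $f$, its minimiser therefore gives the sampler
\begin{equation}
\hat x_T\sim f,\qquad \hat x_{t-1}=r_t\hat x_t+(1-r_t)\,\mathbb E[x_0\mid x_t=\hat x_t].
\label{eq:sampler}
\end{equation}
We always use the continuous version of the conditional mean.

\subsection{Normalised Coordinates}
For $t\ge1$ put $s=1/\lambda_t-1$ and $u=\hat x_t/\lambda_t$. We call these values of $s$ the \emph{grid times}. They increase from $0$ as sampling proceeds. A superscript $+$ denotes the value at the next grid time, and $\Delta s=s^+-s$. Then \eqref{eq:sampler} reads
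\begin{equation}
u(0)\sim f,\qquad u^+=u+\Delta s\;m(s,u),\qquad
m(s,u)=\frac{\sum_j x^jf(u-sx^j)}{\sum_j f(u-sx^j)},
\label{eq:euler}
\end{equation}
and $\hat x_0$ is the value of $m$ at the last grid time. We call $u-sx^j$ the $j$-th \emph{residual}. If $\max_t(\lambda_t-\lambda_{t-1})\to0$, then the steps $\Delta s$ vanish uniformly on bounded intervals of $s$.

\section{How Rough the Noise Can Be}
For an admissible $f$ we set $\gamma_T=C_f\exp\{-b^2/(16\lambda_1^2)\}$, where $C_f=NR\sup(f/\varphi)/\inf(f/\varphi)$. This radius vanishes with the step size.

\subsection{Convergence to the Data Distribution}
We first record what the coupling of \citet{dolga} yields when it is combined with classical uniqueness theory. This is a routine extension, which we include to locate the threshold.

\begin{theorem}[Sufficient conditions]\label{thm:positive}
Let $N\ge2$, let $f$ be admissible, and let $\max_t(\lambda_t-\lambda_{t-1})\to0$. Suppose that $du/ds=m(s,u)$ has a unique solution from almost every initial value $u(0)$. Then
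\[
\lim_{T\to\infty}P\left(\norm{\hat x_0-x^n}\le\gamma_T\right)=\frac1N\qquad\text{for every }n.
\]
The uniqueness assumption holds if $f$ has, on each compact set, a modulus of continuity $\omega$ with $\int_0 dr/\omega(r)=\infty$, such as $Cr\log(1/r)$. It also holds for every admissible $f$ if the training points are collinear.
\end{theorem}

The proof is in Appendix~\ref{app:positive}.

\subsection{Collapse onto One Training Point}
Call a dataset \emph{generic} if the $N(N-1)$ vectors $x^i-x^j$, $i\ne j$, point in distinct directions. Every non-degenerate triangle is generic, and so is almost every dataset when $d\ge2$. No three points of a generic dataset are collinear.

\begin{theorem}[Collapse]\label{thm:collapse}
Let $x^1,\dots,x^N\in\R^d$ be generic with $N\ge3$, and let $\varepsilon>0$. In each of the cases below there is a positive probability density $f$, equal to a multiple of $\varphi$ outside a compact set, such that the sampler \eqref{eq:sampler} satisfies
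\[
P\left(\norm{\hat x_0-x^1}\le\gamma_T\right)\ge1-\varepsilon\qquad\text{for all sufficiently large }T.
\]
\begin{enumerate}
\item[(a)] The density is H\"older continuous with every exponent $\alpha<1$, and $\lambda_t=t/T$.
\item[(b)] The density satisfies $|f(w)-f(w')|\le Cr\log^8(1/r)$ for $r=\norm{w-w'}\le1/e$, and the schedule is a suitable one with $\max_t|\lambda_t-t/T|\le\exp(-T^{1/75})$.
\end{enumerate}
\end{theorem}

The labelling of the data is arbitrary, so any training point can be made to absorb nearly all the samples.

\paragraph{Proof sketch.}
Almost all the mass of $f$ is spread uniformly over a ball. After a fixed time, the samples form $N$ separate balls, and the $n$-th travels with velocity close to $x^n$. A light, distant term of $f$ acts on this ball when one of the other residuals passes through it. We use such terms to apply a sequence of shears in two directions.

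Two shears suffice to turn concentration on fine parallel stripes into concentration on coarser stripes. An infinite cascade of these pairs carries any sufficiently fine concentration up to a fixed scale, and it needs only slightly less than Lipschitz regularity. The initial concentration comes from the time grid. At sparse levels of the cascade we insert a standing wave, whose compression and expansion alternate rapidly. All grid times $T/t-1$ are rational. If the frequency is a multiple of $T!$, the sampler sees only the compressive phase.

For each large $T$, one wave captures almost all samples in this way. The coarser waves cannot undo this, because the captured samples lie close to their nodes. Finally, a term of $f$ supported on thin stripes carries the samples to $x^1$. This term has little mass, but it meets almost every sample. Appendices~\ref{app:planar} and~\ref{app:collapse} contain the full proof.

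\paragraph{Remarks.}
The theorem holds for every weighting of the objective, since the weights do not affect the minimiser. The reference chain still returns each training point with probability exactly $1/N$, so it is the comparison between the two chains that breaks down. The density is designed for the dataset and is not a small perturbation of the Gaussian. The result is asymptotic and assumes exact arithmetic, so it limits consistency theorems and makes no prediction about trained networks. We do not determine what happens for the moduli $r\log^p(1/r)$ with $1<p<8$.

\section{Connection to Flow Matching}
Recursion \eqref{eq:sampler} is the Euler scheme for flow matching with source $f$, straight paths and the independent coupling. Its ODE, in normalised coordinates, is $du/ds=m(s,u)$. For the densities of Theorem~\ref{thm:collapse}, this field is bounded and locally H\"older continuous with every exponent below one, and all intermediate marginals are positive. Comparing the two theorems gives the following.

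\begin{corollary}
For the datasets and densities of Theorem~\ref{thm:collapse}, it is not true that the flow matching ODE has a unique solution from almost every noise sample.
\end{corollary}

Continuous-time treatments assume uniqueness in order to identify the marginals of the flow \citep{liu}. Theorem~\ref{thm:collapse} shows that working in discrete time does not allow such an assumption simply to be dropped.

\section{Related Work}
The closest result is the convergence theorem of \citet{dolga}, whose reference chain and trapping argument we reuse. A posterior-sampling chain and its deterministic limit also appear in \citet{heitz}. For Gaussian noise, \citet{liang} give total variation rates for DDIM, and \citet{pierret} study the exact flow onto a finite set. \citet{zhouzheng} prove rates for the Euler scheme with non-Gaussian sources in a differentiable setting.

Other failures of flow matching have different causes. \citet{zhou} shows that small errors in the velocity can prevent Wasserstein convergence, and \citet{hertrich} exhibit dependent couplings whose flow is not unique. Our velocity is exact and our coupling is independent. We know of no earlier failure of consistency under these conditions with a positive continuous source.

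Cascades through infinitely many scales are a standard source of non-uniqueness for transport equations \citep{aizenman,depauw,alberti}. Alternating shears are used by \citet{drivas} and \citet{colombo}, and \citet{kumar} constructs trajectories that concentrate on a null set. \citet{delellis} show that smoothing the field need not select a unique solution. We take the idea of a shear cascade from this literature, and the copy-then-erase form of each level from reversible computation \citep{bennett}. Those constructions choose the velocity field freely. Here it must be a posterior mean built from translates of a single density, and we must show that the uniform Euler scheme follows the wrong trajectories at every fine resolution.

\section{Conclusion}
Exact minimisation of the spread objective and vanishing step size do not by themselves make the deterministic sampler consistent. Among densities comparable to the Gaussian, the guarantee for all finite datasets and all schedules with vanishing step size holds at modulus $r\log(1/r)$ and fails at modulus $r\log^8(1/r)$. On the uniform schedule, no H\"older exponent below one is enough, even for three points in the plane.

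\section*{Use of Large Language Models}
This paper, including its proofs, was written by Claude. It has not been independently refereed.

\appendix

\section{Proof of Theorem~\ref{thm:positive} (Sufficient Conditions)}\label{app:positive}
The first lemma is the trapping lemma of \citet{dolga}, with a constant factor for the change of density.

\begin{lemma}[Trapping]\label{lem:trap}
For every admissible $f$ there is an $S_0$ such that, if $\norm{u-sx^n}\le(1+s)b/8$ at some grid time $s\ge S_0$, then $\norm{\hat x_0-x^n}\le\gamma_T$.
\end{lemma}
\begin{proof}
Put $z_t=\lambda_t(u-sx^n)=\hat x_t-(1-\lambda_t)x^n$. Suppose that $\norm{z_t}\le b/8$ and $\lambda_t\le1/2$. Then every other residual has norm at least $3b/(8\lambda_t)$, and comparing $f$ with $\varphi$ gives
\[
\norm{m(s,u)-x^n}\le C_f\exp\{-b^2/(16\lambda_t^2)\}.
\]
For large $S_0$ this is at most $b/8$. Since $z_{t-1}=r_tz_t+(1-r_t)(m(s,u)-x^n)$, the bound $\norm{z_t}\le b/8$ persists down to $t=1$. There the display is the claim.
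\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
\textbf{Reference chain.} Let $y(0)=u(0)$ and $y^+=y+\Delta s\,x^J$, where $J=j$ with probability proportional to $f(y-sx^j)$. By induction and Bayes' rule, $J$ is uniform and $\epsilon=y-sx^J=y^+-s^+x^J$ has density $f$ and is independent of $J$.

\textbf{Comparison.} Fix $S\ge S_0$ and let $\bar s$ be the first grid time after $S$. Up to $\bar s$, the chain $y$ satisfies the summed form of \eqref{eq:euler} with an added martingale $M=\sum\Delta s\,(x^J-m(s,y))$. Given $u(0)$, Doob's inequality yields $\mathbb E\max\norm M^2\le4R^2\sum(\Delta s)^2\to0$.

The linear interpolations of $u$ and $y$ are uniformly Lipschitz, and $m$ is continuous. By the Arzel\`a--Ascoli theorem, any sequence of such paths from $u(0)$ with vanishing steps and $\max\norm M\to0$ has a subsequence converging uniformly to a solution of the ODE. Uniqueness therefore gives $\norm{u(\bar s)-y(\bar s)}\to0$ in probability.

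\textbf{Limit.} By Lemma~\ref{lem:trap},
\[
\liminf_{T\to\infty}P(\norm{\hat x_0-x^n}\le\gamma_T)\ge \frac1N\,P(\norm\epsilon\le Sb/8).
\]
Let $S\to\infty$. The $N$ events are disjoint for large $T$, so each probability tends to $1/N$.

\textbf{Uniqueness.} Since $f>0$, the field $m$ locally has a multiple of $\omega$ as a modulus of continuity in $u$. The theorem of \citet{osgood} states that solutions are then unique when $\int_0dr/\omega(r)=\infty$. For collinear data, replacing $x^j$ by $x^j-x^1$ and $u$ by $u-sx^1$ lets us assume $x^j=t_je$ for a vector $e$. Solutions have the form $u(0)+r(s)e$. The function
\[
F(s,r)=\sum_j\int_{-\infty}^{r-st_j}f(u(0)+r'e)\,dr'
\]
is $C^1$, strictly increasing in $r$, and constant along solutions. It therefore determines $r(s)$.
\end{proof}

\section{A Planar Scheme That Concentrates on Stripes}\label{app:planar}
\textbf{Notation.} We write $\tor t$ for the distance from $t$ to $\Z$. In this appendix $C$ denotes absolute constants and $k_0$ is a sufficiently large even integer.

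\textbf{Overview.} We construct functions $G_1,G_2\ge0$ of $(s,p)\in\R\times\R^2$ such that the recursion
\begin{equation}
p_i^+=p_i+\Delta s\,\frac{G_i}{1+G_1+G_2},\qquad i=1,2,
\label{eq:planar}
\end{equation}
moves most points close to a fixed family of parallel lines. They satisfy
\begin{equation}
G_1(s,p_1,p_2)=G_1(0,p_1-s,p_2),\qquad G_2(s,p_1,p_2)=G_2(0,p_1,p_2-s),
\label{eq:form}
\end{equation}
which will allow us to realise \eqref{eq:planar} as part of the sampler.

\textbf{Definitions.} Fix $\sigma_1\in\R$ and define the \emph{clock} $c=s-\sigma_1-p_1-p_2$. Under \eqref{eq:planar},
\begin{equation}
\Delta c=\frac{\Delta s}{1+G_1+G_2}\in(0,\Delta s],\qquad p_i^+=p_i+\Delta c\;G_i.
\label{eq:clock}
\end{equation}
For the two cases of Theorem~\ref{thm:collapse} we use the scales
\[
\text{(a)}\quad\ell_k=\frac1{(k^{75})!},\qquad\qquad\text{(b)}\quad\ell_k=\frac1{((k-1)!)^4}.
\]
In both, $\ell_k$ is an integer multiple of $k^4\ell_{k+1}$. In case (a) this holds because $\ell_k/\ell_{k+1}$ is a product of at least $k^4$ consecutive integers.

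The construction has one \emph{level} for each $k\ge k_0$. The levels $k_0,k_0^3,k_0^9,\dots$ are \emph{special}. A special level consists of Moves 1--8 below, and any other level consists of Moves 7--8. Each move of level $k$ has its own interval $I\subset(0,1)$ of clock values, of length $k^{-2}$. The intervals are disjoint. They are arranged so that an increasing clock meets the levels in decreasing order of $k$, and the moves of each level in the order listed.

Fix a smooth probability density supported inside $(0,1)$, and let $\psi_I$ be its affine rescaling to a probability density on $I$. At level $k$, write $(X,Y)=(p_2,p_1)$ if $k$ is even and $(X,Y)=(p_1,p_2)$ if $k$ is odd. Thus the $X$ of one level is the $Y$ of the next. We name the two functions $G_X,G_Y$ accordingly. The move ``$Y\add F(X)$'' means that $G_Y=\psi_I(c)F(X)$ and $G_X=0$ for $c\in I$, and likewise with $X$ and $Y$ exchanged. Outside all the intervals, $G_1=G_2=0$.

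We use two continuous, piecewise linear functions of period one. The sawtooth $W_k$ satisfies $W_k(t)=t$ for $|t|\le\frac12-k^{-2}$ and is linear on the rest of the period. The function $V$ equals $0$ for $\tor t\le\frac18$, equals $\frac12$ for $\tor t\ge\frac14$, and is linear in between. With $\ell=\ell_{k+1}$, the moves are:
\begin{enumerate}
\item $Y\add\frac{\ell}{10}\tor{X/(k\ell)}$.
\item $X\add k\ell\,V(Y/\ell)$.
\item $Y\add\ell-\frac{\ell}{10}\tor{X/(k\ell)}$.
\item $Y\add k^4\ell\,\big(1+W_k(X/(k^4\ell))\big)$.
\item For $c\in I$,
\begin{align*}
G_Y&=\frac{5\ell\log k}{\pi}\,\psi_I(c)\Big(1-\sin\frac{2\pi(Y-X-s)}{\ell}\Big),\\
G_X&=\frac{5\ell\log k}{\pi}\,\psi_I(c)\Big(1+\sin\frac{2\pi(Y-X+s)}{\ell}\Big).
\end{align*}
\item $Y\add k^4\ell\,\big(1-W_k(X/(k^4\ell))\big)$.
\item $Y\add\ell\,\big(1+W_k(X/\ell_k)\big)$.
\item $X\add\ell_k\,\big(1-W_k(Y/\ell)\big)$.
\end{enumerate}
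Moves 7--8 pass concentration from $Y$ to $X$ at a coarser scale. Move 5 is the standing wave, and Moves 4 and 6 make it act on $Y$ modulo $\ell$. Moves 1--3 keep most points away from its unstable nodes. In every move $G_Y$ depends only on $(Y-s,X)$ and $G_X$ only on $(X-s,Y)$, so \eqref{eq:form} holds.

\begin{lemma}[Regularity]\label{lem:regular}
The functions $G_i(0,\cdot)$ are bounded by $Ck_0^2\ell_{k_0}$. In case (a) they are H\"older continuous with every exponent $\alpha<1$. In case (b) they vary by at most $Cr\log^8(1/r)$ over a distance $r\le1/e$.
\end{lemma}
\begin{proof}
A move of level $k$ contributes a function bounded by $M_k=Ck^2\ell_k$, with Lipschitz constant at most $L_k=Ck^4\ell_k/\ell_{k+1}$. The contributions have disjoint supports. Over a distance $r$, their sum therefore varies by at most $2\sup_k\min(M_k,L_kr)$.

In case (a), $\log L_k=O(k^{74}\log k)=o(\log(1/M_k))$. Hence $M_k^{1-\alpha}L_k^\alpha$ is bounded in $k$, and $\min(M_k,L_kr)\le M_k^{1-\alpha}L_k^\alpha r^\alpha$. In case (b), $L_k=Ck^8$, while $M_k\le Cr$ for $k\ge\log(1/r)$.
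\end{proof}

\begin{lemma}[Concentration]\label{lem:stripes}
Let $K$ be a special level. Run \eqref{eq:planar} on a fixed grid whose steps are at most $K^{-24}$ and whose times all lie in $\ell_{K+1}\Z$, from a point $p^0$ with negative clock. Then $\norm{p-p^0}\le C\ell_{k_0}$ at all times. Moreover, there is a set $\mathcal B\subset\R^2$, meeting every unit square in area at most $C/k_0$, such that for $p^0\notin\mathcal B$,
\[
\tor{p_2/\ell_{k_0}}\le K^{-4}\qquad\text{at every grid time with }c\ge1.
\]
\end{lemma}
\begin{proof}
\textbf{Accuracy of the moves.} The function $\psi_I$ of a level-$k$ move has total variation $Ck^2$. By \eqref{eq:clock}, its Riemann sum along a trajectory crossing $I$ satisfies
\begin{equation}
\Big|\sum\Delta c\;\psi_I(c)-1\Big|\le Ck^2K^{-24}.
\label{eq:riemann}
\end{equation}
The upper bound also holds for partial sums. During a shear, the coordinate being read is constant. Hence, for $k\le K$, each shear adds the stated amount up to an error of at most $K^{-17}\ell_{k+1}$ in Moves 1--4, 6 and 7, and at most $K^{-17}\ell_k$ in Move 8.

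\textbf{Displacement.} Bound \eqref{eq:riemann} holds for all $k$, including levels that the grid does not resolve. So level $k$ moves a point by at most $C\ell_k(1+k^2K^{-24})$. Summing gives the first claim. It also shows that, for $k\le K$, all levels above $k$ together move a point by at most $C\ell_{k+1}$. Including Moves 2 and 5, the coordinate $X$ of level $k$ stays within $Ck\ell_{k+1}$ of its initial value until Move 8.

\textbf{First exceptional set.} Put $p^0$ in $\mathcal B$ if, for some $k\ge k_0$, the coordinate $X$ of level $k$ initially has $\tor{X/\ell_k}$ or $\tor{X/(k^4\ell_{k+1})}$ larger than $\frac12-3k^{-2}$. This removes area at most $C\sum_{k\ge k_0}k^{-2}\le C/k_0$ from a unit square. For the remaining points and $k\le K$, the displacement bound gives
\begin{equation}
\tor{X/\ell_k}\le\tfrac12-2k^{-2},\qquad \tor{X/(k^4\ell_{k+1})}\le\tfrac12-2k^{-2}
\label{eq:safe}
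\end{equation}
until Move 8 of level $k$. In particular, up to the errors above, Move 4 adds $X$ to $Y$ modulo $\ell_{k+1}$, and Move 6 subtracts it.

\textbf{Second exceptional set.} Let $\ell=\ell_{K+1}$, and let $(X,Y)$ be the state at the first grid time at which the clock has reached level $K$. Put $p^0$ in $\mathcal B$ also if
\begin{equation}
\tor{\,Y/\ell+\tfrac15\tor{X/(K\ell)}-\tfrac1{20}\,}\ge\tfrac12-2K^{-2}.
\label{eq:bad}
\end{equation}
We bound the area of this set by symmetry. The translation $(X,Y)\mapsto(X+\ell,Y-\ell)$ preserves the clock. It also preserves every move above level $K$, because their periods divide $\ell$. Translating $p^0$ therefore leaves $Y/\ell$ unchanged modulo one in \eqref{eq:bad}, and increases $X/(K\ell)$ by $1/K$.

For fixed $Y/\ell$, condition \eqref{eq:bad} confines $X/(K\ell)$ modulo one to two intervals of length at most $20K^{-2}<1/K$. So it holds for at most two of any $K$ consecutive translates. Integrating over a neighbourhood of a unit square bounds the area removed from that square by $C/K$. From now on let $p^0\notin\mathcal B$.

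\textbf{Entering the wave at level $K$.} Put $\theta=(Y-X)/\ell$. We claim that $\tor\theta\le\frac12-K^{-2}$ when Move 5 starts. By \eqref{eq:safe}, this value of $\theta$ equals the value of $Y/\ell$ after Move 3, modulo one and up to $K^{-17}$.

Modulo one, Moves 1--3 change $Y/\ell$ by at most $\frac1{20}+2K^{-17}$. This proves the claim if $\tor{Y/\ell}<\frac13$ on entering the level. Otherwise $V=\frac12$ in Move 2. Since $\tor{t+\frac12}=\frac12-\tor t$, the three moves then add $\frac15\tor{X/(K\ell)}-\frac1{20}$ to $Y/\ell$, modulo one and up to $3K^{-17}$. The claim follows because \eqref{eq:bad} fails.

\textbf{The wave.} At a special level $k\le K$, with $\theta=(Y-X)/\ell_{k+1}$, Move 5 gives
\begin{equation}
\theta^+=\theta-\frac{\nu}{2\pi}\sin(2\pi\theta)\cos\frac{2\pi s}{\ell_{k+1}},\qquad \nu=20\log k\;\Delta c\;\psi_I(c).
\label{eq:wave}
\end{equation}
Here $0\le\nu\le\frac1{20}$, and \eqref{eq:riemann} gives $19\log k\le\sum\nu\le21\log k$. Whatever the cosines are, $\tor{\theta^+}\le(1+\nu)\tor\theta$. So the whole move multiplies $\tor\theta$ by at most $k^{21}$.

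At level $K$ every cosine equals one, by the assumption on the grid. Integers are fixed points of \eqref{eq:wave}, so by symmetry we may take $0<\theta<\frac12$. Then $0<\theta^+\le\theta$, and $\sin(2\pi t)\le(1+\nu)\sin(2\pi\theta)$ for $t\in[\theta^+,\theta]$. Hence
\[
\log\tan(\pi\theta)-\log\tan(\pi\theta^+)=\int_{\theta^+}^{\theta}\frac{2\pi\,dt}{\sin(2\pi t)}\ge\frac{\nu}{1+\nu}.
\]
These decreases sum to at least $18\log K$, and initially $\tan(\pi\theta)\le K^2$. Thus $\tor\theta\le K^{-16}$ after Move 5, and $\tor{Y/\ell_{K+1}}\le K^{-16}+K^{-17}$ after Move 6.

\textbf{Descending the levels.} Suppose that $Y/\ell_{k+1}\equiv\mu$ modulo one before Move 7 of a level $k\le K$, with $|\mu|\le K^{-4}$. By \eqref{eq:safe}, $X/\ell_k\equiv t$ with $|t|\le\frac12-2k^{-2}$. After Move 7, $Y/\ell_{k+1}$ is congruent to $\mu+t$ up to $K^{-17}$, which lies in the range where $W_k$ is the identity. Move 8 then gives
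\[
\tor{X/\ell_k}\le|\mu|+2K^{-17}.
\]
This is the quantity $\tor{Y/\ell_k}$ with which level $k-1$ starts.

Suppose next that a special level $k<K$ starts with $\tor{Y/\ell_{k+1}}=\mu\le K^{-4}$. After Move 1 this quantity is below $\frac18$. So Move 2 does nothing, and Move 3 cancels Move 1 up to the errors. By \eqref{eq:safe} and \eqref{eq:wave}, after Move 6,
\[
\tor{Y/\ell_{k+1}}\le k^{21}(\mu+3K^{-17})+K^{-17}.
\]
The product of $k^{21}$ over the special levels below $K$ is at most $K^{21/2}$, and at most $8K$ moves contribute errors. The quantity being passed down is therefore always at most
\[
K^{21/2}\,(K^{-16}+8K\cdot K^{-17})\le K^{-4},
\]
which closes the induction. Since $k_0$ is even, the last level has $X=p_2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:collapse} (Collapse)}\label{app:collapse}
\textbf{Notation.} Constants $C$ now depend only on the dataset. The field $m$ is unchanged when $f$ is rescaled, so we construct an unnormalised density and speak of the mass of a set of samples. The parameters are chosen in this order: a small $\delta>0$, times $\sigma_1,\dots,\sigma_N$, a function $f_*$, a large $k_0$, a small $\kappa>0$, and finally a large $T$.

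\textbf{Overview.} The density has a main bump, a faint background, and three further terms for each $n\ge2$. Two of these, the \emph{sheets}, make the samples travelling with $x^n$ obey \eqref{eq:planar}. The third, the \emph{comb}, transfers them to $x^1$. We place these terms so that each acts only where intended, and then follow the sampler through four phases.

\textbf{Coordinates.} For $n\ge2$ fix an index $n'\notin\{1,n\}$ and put
\[
\bar v=\frac{x^n+\kappa\sum_jx^j}{1+N\kappa},\qquad a_1=x^1-\bar v,\qquad a_2=x^{n'}-\bar v.
\]
For small $\kappa\ge0$, the vectors $a_1,a_2$ are linearly independent. Let $P=(P_1,P_2):\R^d\to\R^2$ give the coordinates, in this basis, of the orthogonal projection onto their span. It depends continuously on $\kappa$, and we suppress its dependence on $n$. Fix $A\ge40$ such that $A\ge1+R(1+\norm{P_1+P_2})$ for all $n$ and all small $\kappa$. Put $s_0=4/b$.

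\textbf{Placement.} For times $0<\sigma_1<\min_{n\ge2}\sigma_n$, define the \emph{centres}
\[
z_{n,1}=\sigma_1(x^n-x^1),\qquad z_{n,2}=\sigma_1(x^n-x^{n'}),\qquad z_{n,3}=\sigma_n(x^n-x^1)\qquad(n\ge2).
\]
We choose the times so that the following hold.
\begin{enumerate}
\item[(S1)] Each centre is further than $3A$ from the other centres, from the ball $B(0,1+(s_0+1)R)$, and from every ray $\R_+(x^i-x^j)$ other than the one that defines it.
\item[(S2)] For $n\ge2$ and $j\notin\{1,n\}$, the half-line $\{z_{n,3}+s(x^1-x^j):s\ge\sigma_n/2\}$ is further than $3A$ from the origin and from every centre.
\end{enumerate}
The distances in (S1) to other centres and rays are positive by genericity. The half-line in (S2) misses $z_{n,3}$ and lies on a line that misses the origin. It therefore meets each ray from the origin at most once. So it avoids all centres if the ratios between different $\sigma_i$ avoid finitely many values. Multiplying all the times by a large factor now gives (S1) and (S2). We take this factor large enough that the phases below occur in the stated order.

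\textbf{The density.} Let $\chi:\R^d\to[0,1]$ be smooth, equal to $1$ on $B(0,1)$, and supported in $B(0,1+\delta)$. Let $f_*:\R^d\to(0,1]$ be smooth, equal to $1$ on $B(0,1+R\max_n\sigma_n)$, and equal to $\varphi$ outside a larger ball. Let $\beta:\R\to[0,1]$ be smooth with period one, equal to $1$ for $\tor t\le1/k_0$ and to $0$ for $\tor t\ge2/k_0$. The sheets and combs are
\begin{align*}
g_{n,i}(w)&=(1+N\kappa)\,G_i(0,Pw)\;\chi\big((w-z_{n,i})/A\big),\qquad i=1,2,\\
g_{n,3}(w)&=\beta(P_2w/\ell_{k_0})\;\chi\big((w-z_{n,3})/10\big),
\end{align*}
and we set
\[
f_0=\chi+\kappa f_*,\qquad f=f_0+\sum_{n=2}^N(g_{n,1}+g_{n,2}+g_{n,3}).
\]
This function is positive and equals $\kappa\varphi$ outside a compact set. By Lemma~\ref{lem:regular} it has the stated regularity. Its mass outside $B(0,1-20\delta)$ is at most
\begin{equation}
\eta:=C\delta+C/k_0+\kappa\int f_*.
\label{eq:eta}
\end{equation}

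\textbf{The grid.} For large $T$, let $K$ be the largest special level with $K^{25}\le T$. Then $T<K^{75}$. In case (a), every grid time $T/t-1$ lies in $\ell_{K+1}\Z$, because $t$ divides $((K+1)^{75})!$.

In case (b), define the schedule by rounding each time $T/t-1$ down to $\ell_{K+1}\Z$. These times are at least $1/T$ apart, and $\ell_{K+1}\le e^{-K}\le\exp(-T^{1/75})$. So for large $T$ the schedule is strictly increasing and as close to uniform as claimed.

In both cases the steps on any fixed bounded interval are $O(1/T)$, hence at most $K^{-24}$ for large $T$. Lemma~\ref{lem:stripes} therefore applies there.

\textbf{Phase 1: separation.} Let $\bar s$ be the first grid time after $s_0$. If $\norm{u(0)}\le1$, all residuals up to time $\bar s$ lie in $B(0,1+(s_0+1)R)$. There $f=f_0$ by (S1). So the sampler is the Euler scheme for the smooth field $m_0$ defined by $f_0$.

The density $\rho_s=\frac1N\sum_jf_0(\cdot-sx^j)$ satisfies $\partial_s\rho_s+\nabla\cdot(\rho_sm_0)=0$, so the flow of $m_0$ carries $f_0$ to $\rho_s$. On $B(0,1)$, the Euler map is injective for small steps. It converges to the flow map in $C^1$, since its derivative is the Euler scheme for the variational equation. By change of variables, for large $T$ the samples started in $B(0,1)$ have density at most $2\rho_{\bar s}\le4$ at time $\bar s$. Hence, outside mass $3\eta$, every sample satisfies
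\begin{equation}
\norm{u-\bar sx^n}\le1-20\delta\qquad\text{for some }n.
\label{eq:core}
\end{equation}
If $n=1$ we pass directly to Phase 4. Assume that $n\ge2$.

\textbf{Phase 2: concentration.} Write $e=x^1-x^n$, $\sigma^\pm=\sigma_n\pm20/\norm e$ and $w=u-sx^n$. Suppose that $\norm w\le1-15\delta$ at a time $s\in[\bar s,\sigma^-]$. Then $f(w)=1+\kappa$. For $j\ne n$, the residual $w+s(x^n-x^j)$ lies outside the support of $\chi$ and in the region where $f_*=1$. It is within distance one of the ray $\R_+(x^n-x^j)$. By (S1) and the definition of $\sigma^-$, the only added terms it can meet are $g_{n,1}$ if $j=1$ and $g_{n,2}$ if $j=n'$.

Put $\xi=u-s\bar v$ and $p=P\xi$. For small $\kappa$ we have $\norm{\xi-w}\le\delta$. The two residuals in question are $\xi-sa_1$ and $\xi-sa_2$, with coordinates $(p_1-s,p_2)$ and $(p_1,p_2-s)$. When the clock lies in $[0,1]$, the choice of $A$ makes both cutoffs equal to one. At other times $G_1=G_2=0$. So \eqref{eq:form} gives exactly
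\[
\xi^+=\xi+\Delta s\,\frac{G_1(s,p)\,a_1+G_2(s,p)\,a_2}{1+G_1(s,p)+G_2(s,p)}.
\]
Thus $p$ follows \eqref{eq:planar}. By Lemma~\ref{lem:stripes}, $\xi$ moves by at most $C\ell_{k_0}\le\delta$. Starting from \eqref{eq:core}, induction therefore gives $\norm w\le1-17\delta$ throughout the phase.

The clock is negative at $\bar s$ and exceeds one well before $\sigma^-$. The density bound of Phase 1 shows that the samples with $p(\bar s)\in\mathcal B$ have mass at most $C/k_0$. Since $P_2(u-sx^1)=p_2$, all other samples end this phase with
\begin{equation}
\norm w\le1-17\delta,\qquad\tor{P_2(u-sx^1)/\ell_{k_0}}\le K^{-4}.
\label{eq:aligned}
\end{equation}

\textbf{Phase 3: transfer.} Let $v=u-sx^1-z_{n,3}=w-(s-\sigma_n)e$. For $s$ near $[\sigma^-,\sigma^+]$ and $\norm v,\norm w\le A$, conditions (S1) and (S2) show that the residuals meet only the background, the bump at $w$, and the comb $g_{n,3}$.

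Consider first $\kappa=0$ and the ODE. Start it at time $\sigma^-$ from the compact set of states with $\norm w\le1-15\delta$ and $\tor{P_2(u-sx^1)/\ell_{k_0}}\le1/k_0$. The motion of $v$ is parallel to $e$, and $P_2e=0$. So the factor $\beta$ stays equal to one, and
\[
\frac{dw}{ds}=\vartheta e,\qquad\frac{dv}{ds}=-(1-\vartheta)e,\qquad\vartheta=\frac{\chi(v/10)}{\chi(w)+\chi(v/10)}.
\]
Initially $v=w+20e/\norm e$. It moves along a line that passes within distance one of the origin, and $w$ is at rest until $v$ reaches the shell $10\le\norm v\le10+10\delta$.

Crossing this shell takes $v$ a distance at most $11\delta$. While $\norm w\le1$ we have $\vartheta\le\frac12$, so $w$ moves no faster than $v$. Hence $w$ is still in $B(0,1)$ when $v$ enters $B(0,10)$. While $v$ is in that ball we have $\vartheta\ge\frac12$, so $v$ moves no faster than $w$. Moreover, $v$ stops once $w$ leaves $B(0,1+\delta)$, which takes $w$ a distance less than $3$. The chord of $B(0,10)$ along which $v$ travels is longer than $19$. Therefore $v$ remains in $B(0,10)$. Since $w-v=(s-\sigma_n)e$, it has entered that ball by time $\sigma^+$, and then $g_{n,3}(u-sx^1)=1$.

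Along these solutions $\norm v,\norm w\le32$, and the denominator of $m$ is at least one. In a fixed neighbourhood of them, the field is thus uniformly Lipschitz and depends continuously on $\kappa$. For small $\kappa$ and large $T$, the states \eqref{eq:aligned} lie in the initial set used above. By Gr\"onwall's inequality, the sampler then follows these solutions to any prescribed accuracy. So there is an $r_0\in(0,\delta)$, independent of $\kappa$ and $T$, such that at the first grid time after $\sigma^+$ we have $\norm v\le11$ and $f\ge\frac12$ on $B(u-sx^1,r_0)$.

\textbf{Phase 4: arrival.} The bound $f\ge\frac12$ on $B(u-sx^1,r_0)$ also holds at time $\bar s$ for the samples with $n=1$ in \eqref{eq:core}. In either case, as long as the first residual stays in this ball, all the others meet only $\kappa f_*$. For $n=1$ this follows from (S1). For $n\ge2$ and $j\notin\{1,n\}$ it follows from (S2). Finally, for $n\ge2$ the $n$-th residual has norm at least $8$ and lies within distance $12$ of the ray $\R_+e$, which defines no centre, so (S1) applies again.

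Up to any fixed time $S$, and for $T$ so large that the steps are at most one, the first residual therefore moves by at most
\[
2R\kappa\sum_{j\ne1}\sum_s\Delta s\,f_*(u-sx^j)\le C'\kappa.
\]
Here $C'$ does not depend on $S$, $T$ or $\kappa$, because the residuals with $j\ne1$ grow linearly in $s$ and $f_*$ has Gaussian tails. We choose $\kappa$ with $C'\kappa<r_0$, so that the first residual does stay in the ball up to time $S$.

This fixes $f$, and hence the time $S_0$ of Lemma~\ref{lem:trap}. The bound on $\norm{u-sx^1}$ does not depend on $S$. Taking $S$ large, the lemma applies and gives $\norm{\hat x_0-x^1}\le\gamma_T$ for all large $T$.

\textbf{Conclusion.} The samples excluded in Phases 1 and 2 have mass at most $3\eta+C/k_0$. The total mass of $f$ is at least the volume of $B(0,1)$. By \eqref{eq:eta}, their ratio is at most $\varepsilon$ when $\delta$, then $1/k_0$, and then $\kappa$ are chosen small enough. Normalising $f$ completes the proof. \qed

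\end{document}
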